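# The Revenue Lost to Inequity Aversion: Approximation Algorithms and Hardness Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inequity aversion pricing, a seller offers prices from $\{1,\dots,k\}$ to the nodes of a social network. Neighbors tolerate only a limited price difference, and the seller may leave nodes without an offer. Earlier work approximates the revenue. For single-value revenue functions, we ask how well one can approximate the *loss*, that is, the customers' total value minus the revenue.

With arbitrary tolerances, we give a $(1+\sqrt{1+k/2})$-approximation and show that, under the Unique Games Conjecture (UGC), the best ratio is $(1+o(1))\sqrt{k/2}$. If all tolerances are at most $A$, where $1\le A\le\sqrt k$, the best ratio under the UGC is $\Theta((Ak)^{1/3})$. If all tolerances are zero, we give a randomized $O((\log^*k)^2)$-approximation and an $\Omega(\log^*k)$ lower bound under the UGC. The algorithms take time polynomial in $k$ and the size of the network. The lower bounds hold for every sufficiently large fixed $k$.

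## 1 Introduction

A seller who knows what each customer is willing to pay would like to charge exactly that amount. Customers talk to one another, however, and they resent paying much more than their friends. Alon, Mansour and Tennenholtz [2] modeled this *inequity aversion* by placing a *tolerance* on every edge of a social network, which bounds the price difference between its endpoints. The seller can resolve a conflict by giving a discount, or by making no offer to a node. The latter is called a *discontinuity*.

Amanatidis, Fulla, Markakis and Sornat [3] studied the case where each customer buys whenever the price is at most her value. With prices $1,\dots,k$, they obtain a $1/(H_k-0.5)$ fraction of the optimal revenue. They also prove that the problem is polynomial for $k=2$, NP-hard for $k=3$, and APX-hard in general.

A recurring quantity in their analysis is MAX, the sum of all values. This is what the seller would earn if nobody compared prices. Hence MAX minus the revenue is exactly what inequity aversion costs the seller. *How close can an efficient algorithm come to the least possible such loss?*

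The revenue guarantees do not answer this. With two non-adjacent customers of values 1 and 3, nothing needs to be lost, yet both the best single price and the algorithm of [3] lose one unit. By contrast, a $\rho$-approximation for the loss earns at least $(1-\rho\varepsilon)\mathrm{MAX}$ whenever $(1-\varepsilon)\mathrm{MAX}$ is attainable.

**Contribution:** The answer depends on the size of the tolerances, as Table 1 shows.

| Tolerances | Approximation ratio | Hardness under the UGC ($k$ large) |
|---|---|---|
| arbitrary | $1+\sqrt{1+k/2}$ | $\sqrt{k/2}-O(k^{1/4})$ |
| at most $A$, with $1\le A\le\sqrt k$ | $O((Ak)^{1/3})$ | $\Omega((Ak)^{1/3})$ |
| all zero | $O((\log^*k)^2)$, in expectation | $\Omega(\log^*k)$ |

*Table 1: Approximability of the loss for single-value revenue functions and prices $1,\dots,k$.*

The first row is tight including the leading constant, and the second is tight up to a constant factor. The third leaves a quadratic gap. It still shows that allowing neighbors to differ by a single unit raises the ratio from a power of $\log^*k$ to $\Theta(k^{1/3})$.

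All three algorithms round the same linear program, and the bounds in the table hold unconditionally for its integrality gap. The algorithms allow asymmetric tolerances, while the lower bounds need only symmetric ones.

**Related Work:** Without discontinuities, the pricing problem is polynomial [2]. Flammini et al. [10] study revenue and welfare in a multi-unit extension. We know of no earlier approximation guarantee for the loss when $k\ge3$. For $k=2$, the vertex cover argument of [4] implicitly gives a factor of 2, and [3] gives an exact algorithm.

The closest minimization problems are Length-Bounded Cut [5, 14] and DAG Vertex Deletion [18]. Under the UGC, their vertex versions have ratios linear in the length bound. Our first two gap instances adapt the cyclic shifts and the long and short edges used for those problems. The difference here is that discounts also cost money, and this produces the exponents $1/2$ and $1/3$.

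Our first rounding is a threshold rounding, in the spirit of [7]. For zero tolerances we borrow from work on the *interior point problem* in differential privacy [6]. The algorithm adapts the TreeLog recursion of Kaplan et al. [11] to a different stability requirement, and the lower bound adapts the Ramsey argument of Alon et al. [1]. The passage from integrality gaps to hardness follows the method of [8, 13, 14, 15]. A proof of the UGC has recently been announced [17]. We do not use it, and we keep the assumption explicit.

## 2 Definitions and Preliminaries

The network is an undirected graph $G=(V,E)$ with $n$ nodes. Node $v$ has a value $\operatorname{val}(v)\in[k]=\{1,\dots,k\}$. Every edge $uv$ has integer tolerances $\alpha(u,v),\alpha(v,u)\ge0$. Each node receives either a price or the symbol $\bot$, which denotes a discontinuity. Options $p_u,p_v$ on an edge are *compatible* if one of them is $\bot$, or if
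$$p_u-p_v\le\alpha(u,v)\quad\text{and}\quad p_v-p_u\le\alpha(v,u).$$
A price vector is *feasible* if it is compatible on every edge.

A node pays its price if that price is at most its value, and otherwise pays nothing. An unaffordable price can always be replaced by $\bot$, so we restrict $p_v$ to $\Omega_v=[\operatorname{val}(v)]\cup\{\bot\}$. The loss at $v$ is the *discount* $\ell_v(p)=\operatorname{val}(v)-p$ for a price $p$, and $\ell_v(\bot)=\operatorname{val}(v)$.

**Minimum Loss Pricing:** Find a feasible price vector minimizing $\sum_v\ell_v(p_v)$.

Approximation ratios are thus at least 1. "Polynomial time" means polynomial in $n$ and $k$. We write $z^+=\max\{z,0\}$.

**The relaxation.** Our linear program (LP) chooses a distribution $x_v$ on $\Omega_v$ for every node. For every edge, it chooses a distribution $x_{uv}$ on compatible pairs with marginals $x_u$ and $x_v$. Define
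$$\delta_v=x_v(\bot),\qquad F_v(t)=\sum_{p\le t}x_v(p),\qquad D_v=\sum_p(\operatorname{val}(v)-p)\,x_v(p),$$
where the sums range over prices. The LP minimizes $\sum_vc_v$, where
$$c_v=\delta_v\operatorname{val}(v)+D_v .$$
Its optimum is at most the minimum loss.

For every integer $t$ and every edge $uv$ we have
$$(\operatorname{val}(v)-t)\,F_v(t)\le D_v, \tag{1}$$
$$F_v(t)\le F_u(t+\alpha(u,v))+\delta_u. \tag{2}$$
The first is Markov's inequality. For the second, draw a pair from $x_{uv}$. If $v$ has a price at most $t$, then $u$ has either $\bot$ or a price at most $t+\alpha(u,v)$.

## 3 Warmup: Rounding with a Single Threshold

For $\theta\in(0,1)$, let
$$L_v(\theta)=\inf\{t\in\mathbb Z:F_v(t)+\delta_v\ge\theta\},\qquad U_v(\theta)=\inf\{t\in\mathbb Z:F_v(t)\ge\theta\}.$$
These are the $\theta$-quantiles of $x_v$ when $\bot$ is read as $-\infty$ and as $+\infty$, respectively. We always have $L_v(\theta)\le\operatorname{val}(v)$ and $U_v(\theta)\ge1$.

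**Lemma 3.1.** *The following hold.*

*(a) $L_v(\theta)\le U_v(\theta)$, and both are nondecreasing in $\theta$. Both lie in $[\operatorname{val}(v)]$ if $\delta_v<\theta<1-\delta_v$.*

*(b) For an integer $t$, we have $L_v(\theta)\le t<U_v(\theta)$ if and only if $F_v(t)<\theta\le F_v(t)+\delta_v$.*

*(c) $L_u(\theta)\le U_v(\theta)+\alpha(u,v)$ for every edge $uv$.*

*Proof.* Parts (a) and (b) follow from the definitions. Part (c) is trivial if $U_v(\theta)=\infty$. Otherwise, apply (2) with $t=U_v(\theta)$. ∎

**Algorithm 1: arbitrary tolerances**

1. Solve the LP and draw $\theta$ uniformly from $(0,1)$.
2. If $L_v(\theta)=U_v(\theta)$, offer this price to $v$. Otherwise set $p_v=\bot$.

**Theorem 3.2.** *Minimum Loss Pricing has a deterministic polynomial-time $\rho$-approximation with $\rho=1+\sqrt{1+k/2}$.*

*Proof.* The output of Algorithm 1 is feasible by Lemma 3.1(c).

Fix a node of value $a$ and drop its subscript. It receives price $p$ exactly when $F(p-1)+\delta<\theta\le F(p)$, which has probability $(x(p)-\delta)^+$. Put $z_j=\min\{x(a-j),\delta\}$ for $0\le j<a$. The expected loss of the node is then $c+\sum_j(a-j)z_j$. Moreover,
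$$
\begin{aligned}
\sum_j(a-j)z_j&=(\rho-1)\sum_jjz_j+\sum_j(a-\rho j)z_j\\
&\le(\rho-1)D+\delta\sum_{j\ge0}(a-\rho j)^+\\
&\le(\rho-1)D+\delta a\Big(1+\frac{k}{2\rho}\Big).
\end{aligned}
$$
The last step bounds the terms with $j\ge1$ by the integral $a^2/(2\rho)$. Since $\rho(\rho-2)=k/2$, the final expression equals $(\rho-1)c$. So the expected loss is at most $\rho c$.

The output changes at only $O(nk)$ values of $\theta$. We can therefore try all outputs and keep the best. ∎

## 4 Approximation Algorithms for Small Tolerances

### 4.1 An Algorithm for Tolerances at Most $A$

Algorithm 1 does badly on nodes whose distribution is spread over many prices, since every such price is another chance of a discontinuity. These nodes already pay a large discount in the LP, so we can afford to round their prices down to a coarse grid.

We detect the spread with a second threshold. This gives one rounding for each band of the grid. When tolerances are small, consecutive bands need only a small overlap, and we can combine their roundings cheaply.

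Let $W=\lceil(Ak)^{1/3}\rceil$.

**Algorithm 2: tolerances at most $A$**

1. Solve the LP. Assign $\bot$ to all nodes with $\delta_v\ge1/8$ and disregard them below.
2. Draw $\theta\in(\frac12,\frac34)$, $\theta'\in(\frac14,\frac12)$ and $\sigma\in\{0,\dots,W-1\}$, uniformly and independently. Write $L_v,U_v$ for the quantiles at $\theta$, and $L'_v,U'_v$ for those at $\theta'$. Call the integers in $\sigma+W\mathbb Z$ *marks*.
3. For every mark $s$, let $V_s=\{v:U_v\ge s,\ L_v<s+W+A\}$, and put
$$L^s_v=\max\{s,\min\{L_v,L'_v+W\}\},\qquad U^s_v=\max\{s,\min\{U_v,U'_v+W\}\}.$$
4. Offer $p$ to $v$ if $L_v^s=U_v^s=p$ for all marks $s$ with $v\in V_s$. If there is no such $p$, set $p_v=\bot$.

**Theorem 4.1.** *If all tolerances are at most an integer $A$, with $1\le A\le k$, then Minimum Loss Pricing has a deterministic polynomial-time $32\lceil(Ak)^{1/3}\rceil$-approximation.*

*Proof.* For nodes that survive step 1, all four quantiles lie in $[\operatorname{val}(v)]$. Let $s(v)$ be the largest mark that is at most $U_v$. Then $v\in V_{s(v)}$ and $U'_v\le U_v^{s(v)}\le U_v$. Thus any price offered to $v$ is affordable. Since $F_v(U'_v)\ge1/4$, inequality (1) bounds its discount by $4D_v$.

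For feasibility, take an edge $uv$ with both endpoints priced and $U_v\le U_u$. Let $s=s(v)$. We have $U_u\ge s$ and $L_u\le U_v+A<s+W+A$, so both endpoints lie in $V_s$. Applying Lemma 3.1(c) at $\theta$ and at $\theta'$ gives $L_u^s\le U_v^s+\alpha(u,v)$, and likewise with $u$ and $v$ exchanged. Hence the two prices are compatible.

Now fix a node of value $a$ and drop its subscript. If $\delta\ge1/8$, its loss is at most $8c$. If $D\ge k/W$, its loss is at most $k\le Wc$. Two cases remain. In both we use Lemma 3.1(b): for a fixed integer $t$, each of the events $L\le t<U$ and $L'\le t<U'$ has probability at most $4\delta$.

*Case (i): $D<W/8$.* Since $F(L')\ge\theta'-\delta>1/8$, inequality (1) gives $L'>a-W$. Therefore $L^s=\max\{s,L\}$ and $U^s=\max\{s,U\}$ for every mark $s$. If $L=U$, the node receives this price, because it lies in $V_s$ only for $s\le U$.

A discontinuity thus requires $L\le t<U$ for some integer $t\in(a-W,a)$. This has probability at most $4W\delta$. The expected loss is at most $4D+4W\delta a\le4Wc$.

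*Case (ii): $W/8\le D<k/W$.* Let $s=s(v)$. A discontinuity requires one of two events.

The first is that the node also lies in $V_{s'}$ for another mark $s'$. Then $s'\le s-W$, so $L<s+A$, and the interval $(L-A,U]$ contains a mark. Averaging over $\sigma$, this has probability at most $(A+\mathbb E[U-L])/W$.

To bound the expectation, note that $L\le t<U$ is possible only if $t<a$ and $F(t)>1/4$. By (1), there are at most $4D$ such integers $t$. Hence $\mathbb E[U-L]\le16\delta D$.

The second event is $L^s<U^s$. Then $t=L^s$ satisfies
$$t\ge s\quad\text{and}\quad\min\{L,L'+W\}\le t<\min\{U,U'+W\}.$$
So either $L\le t<U$ or $L'\le t-W<U'$. Let $t^*=U_v(1/2)$, which is not random and satisfies $U'\le t^*\le U$. We have
$$t^*-W\le U-W<s\le t<U'+W\le t^*+W.$$
A union bound over these values of $t$ shows that the second event has probability at most $16W\delta$.

The expected loss is therefore at most
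$$4D+\frac{Ak}{W}+16\delta a\,\frac DW+16W\delta a .$$
Here $Ak/W\le W^2\le8WD$ and $D/W<k/W^2\le W$. The total is at most $32Wc$.

Finally, there are $O(nk)$ relevant choices for each threshold and $W$ choices for $\sigma$, so we can try them all. ∎

### 4.2 An Algorithm for Zero Tolerances

When all tolerances are zero, priced neighbors must agree exactly. We look for a rule that selects a price from a distribution and is unlikely to change its answer, *however* the mass on $\bot$ is reassigned to prices.

A *measure* $\mu$ is a nonnegative vector indexed by an interval of integers, and $|\mu|$ is its total mass. The *depth* of a point $y$ is $\min\{\mu(\le y),\mu(\ge y)\}$. A point is *interior* if its depth is positive. A *$\delta$-extension* of $\mu$ is a measure $\mu'$ with $\mu'\ge\mu$ pointwise and $|\mu'|\le|\mu|+\delta$.

Let $N_0=4$ and $N_j=2^{N_{j-1}-1}$.

**Lemma 4.2.** *Fix $\eta>0$ and $j\ge0$. There is a random map $f_j$, defined on the measures $\mu$ on $[N_j]$ with $(3j+2)\eta\le|\mu|\le1$, with the following properties.*

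*(a) $f_j(\mu)$ is always interior for $\mu$.*

*(b) Fix $\mu$ and $0\le\delta\le\min\{\eta/8,\,1-|\mu|\}$. The probability that some $\delta$-extension $\mu'$ has $f_j(\mu')\ne f_j(\mu)$ is at most*
$$b_j=\delta\Big(\frac{5j+4}{\eta}+\frac{32}{\eta^2}\Big).$$

*Proof.* We use tests of the form $q(\mu)\ge\tau$, where a $\delta$-extension increases $q$ by an amount in $[0,\delta]$. Call a test *unsafe* if $\tau\in(q(\mu),q(\mu)+\delta]$. A safe test has the same outcome for all $\delta$-extensions. If $\tau$ is uniform in an interval of length $\lambda$, the test is unsafe with probability at most $\delta/\lambda$.

For $j=0$, draw $\theta$ uniformly from $(0,\eta)$ and return the first point of depth at least $\theta$. Such a point exists, since a median has depth at least $\eta$. There are four tests, so (b) holds.

Let $j\ge1$ and $h=N_{j-1}-1$. View $[N_j]$ as the leaves of a complete binary tree of height $h$. A *block* is the set of leaves below a tree node. The *split point* of a non-leaf block is the last point of its left child.

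Draw $\tau\in(\eta/2,\eta)$, $\tau'\in(\eta/4,\eta/2)$ and $\theta\in(0,\eta)$ uniformly, independently of each other and of $f_{j-1}$. Compute $f_j(\mu)$ as follows.

1. Remove mass $\eta$ from each end of $\mu$, obtaining
$$\mu^\circ(y)=\big(\min\{\mu(y),\ \mu(\le y)-\eta,\ \mu(\ge y)-\eta,\ |\mu|-2\eta\}\big)^+ .$$
2. For each non-leaf block $B$, let $q(B)$ be the smaller of the $\mu^\circ$-masses of its children. If $\max_Bq(B)\ge\tau$, return the split point of the first block, in a fixed order, with $q(B)\ge\tau'$.
3. Otherwise, let $\Phi(i)=\sum_B(\mu^\circ(B)-\eta)^+$, summed over the blocks of height $i$, and let $\Phi(-1)=0$. Define $\nu(i)=\Phi(i)-\Phi(i-1)$ for $0\le i\le h$. Identify $\{0,\dots,h\}$ with $[N_{j-1}]$ and compute $i^*=f_{j-1}(\nu)$.
4. Let $B^*$ be the block of height $i^*$ with $\mu^\circ(B^*)>\eta$. Among its first point, its split point (if any) and its last point, return the first whose $\mu$-depth is at least $\theta$.

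**Claim 4.3.** *The vectors $\mu^\circ$ and $\nu$ are measures, of mass $|\mu|-2\eta$ and $|\mu|-3\eta$. Replacing $\mu$ by a $\delta$-extension replaces each of them by a $\delta$-extension.*

*Proof of Claim.* The masses follow from the construction, and the formula for $\mu^\circ$ is monotone in $\mu$. Let $\varphi(z)=(z-\eta)^+$. Then $\nu(0)=\sum_y\varphi(\mu^\circ(y))$. For $i>0$, the entry $\nu(i)$ is a sum of terms $\varphi(a+b)-\varphi(a)-\varphi(b)$, where $a$ and $b$ are the masses of two siblings. Since $\varphi$ is convex and $\varphi(0)=0$, each term is nonnegative and nondecreasing in both $a$ and $b$. ◁

We now check step 4. Since $i^*$ is interior for $\nu$, we have $\Phi(i^*)>0$, so $B^*$ exists. It is unique, because the lowest common ancestor of two such blocks would have $q(B)>\eta>\tau$.

One of the candidates is interior for $\mu^\circ$. This is clear if $i^*=0$. If $i^*>0$, then $\Phi(h)>\Phi(i^*-1)$, so no child of $B^*$ carries all of $\mu^\circ$. Thus $\mu^\circ$ has mass to the left of $B^*$, or in both of its children, or to its right. Accordingly, the first point, the split point or the last point is interior for $\mu^\circ$. Such a point has $\mu$-depth greater than $\eta$, so step 4 returns an interior point. The output of step 2 is also interior. This proves (a).

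For (b), the test against $\tau$ is unsafe with probability at most $2\delta/\eta$. Condition on a safe value of $\tau$.

*Case (i): the procedure returns in step 2.* A test against $\tau'$ can be unsafe only if $q(B)\ge\eta/8$. The blocks of mass at least $\eta/8$ form a subtree with at most $8/\eta$ leaves, and these $B$ are its branching nodes. So some test is unsafe with probability at most $(8/\eta)(4\delta/\eta)$.

*Case (ii): the procedure recurses.* By Claim 4.3 and induction, all $\delta$-extensions give the same $i^*$, except with probability at most $b_{j-1}$. They then give the same $B^*$, because its mass remains above $\eta$ and such a block is unique. One of the three final tests is unsafe with probability at most $3\delta/\eta$.

The total is at most $2\delta/\eta+\max\{32\delta/\eta^2,\ b_{j-1}+3\delta/\eta\}\le b_j$. ∎

Let $m=O(\log^*k)$ be the least index with $N_m\ge k$, and set $\eta=1/(6m+4)$. For a measure $\mu$ on $[k]$ with $3/4\le|\mu|\le1$, define $g(\mu)$ by removing the lowest $1/4$ of mass and applying $f_m$. As in Claim 4.3, this removal preserves $\delta$-extensions.

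**Algorithm 3: zero tolerances**

1. Solve the LP, and let $\mu_v$ be the restriction of $x_v$ to the prices. Draw one map $g$ for the whole network.
2. Offer $g(\mu_v)$ to $v$ if $\delta_v\le\eta/8$ and $g(\max\{\mu_u,\mu_v\})=g(\mu_v)$ for every neighbor $u$. The maximum is pointwise.
3. Assign $\bot$ to all other nodes.

**Theorem 4.4.** *If all tolerances are zero, Algorithm 3 runs in polynomial time and returns a feasible vector whose expected loss is $O((\log^*k)^2)$ times the minimum.*

*Proof.* Evaluating $g$ requires only the blocks of positive mass, in trees of height less than $k$, so it takes polynomial time. Two priced neighbors $u,v$ both receive $g(\max\{\mu_u,\mu_v\})$, so the output is feasible.

Under $x_{uv}$, the events "some endpoint has price $p$" are disjoint for different $p$. Hence $\max\{\mu_u,\mu_v\}$ has mass at most 1, and it is a $\delta_v$-extension of $\mu_v$. Lemma 4.2(b) covers all neighbors of $v$ at once, and gives
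$$\Pr[p_v=\bot]\le33\,\delta_v/\eta^2 .$$
This bound is trivial when $\delta_v>\eta/8$.

By Lemma 4.2(a), an offered price $p$ satisfies $p\le\operatorname{val}(v)$ and $F_v(p)>1/4$. By (1), its discount is at most $4D_v$. The expected loss at $v$ is thus at most $33(6m+4)^2c_v$. ∎

## 5 Hardness of Minimum Loss Pricing

**Theorem 5.1.** *Assume the UGC and let $k$ be a sufficiently large fixed integer. Even with symmetric tolerances, it is NP-hard to approximate Minimum Loss Pricing within any factor below:*

*(a) $\sqrt{k/2}-O(k^{1/4})$, for arbitrary tolerances;*

*(b) $(Ak)^{1/3}/30$, for tolerances at most an integer $A$ with $1\le A\le\sqrt k$;*

*(c) $c_0\log^*k$, for zero tolerances, where $c_0>0$ is an absolute constant.*

We first show that it suffices to exhibit integrality gaps. The theorem then follows from Lemmas 5.3, 5.4 and 5.6.

It is convenient to give each node a positive rational weight $w_v$, which multiplies its loss. Weights can be removed much as demands are removed in [3]. Scale them to integers, and replace $v$ by $w_v$ non-adjacent copies with the same value and edge constraints. Any LP solution carries over. The minimum loss is also preserved up to the scaling, since all copies of a node can adopt the option of the copy with least loss.

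### 5.1 From Integrality Gaps to Hardness

A unique game is a bipartite graph on $X\cup Y$ with a permutation $\pi_{ab}$ of $[M]$ for each edge $ab$, where $a\in X$ and $b\in Y$. A labeling $\Lambda$ satisfies the edge if $\Lambda(a)=\pi_{ab}(\Lambda(b))$.

Khot and Regev [12] showed that the UGC implies the following. For every $\gamma>0$ there is an $M$ for which it is NP-hard to distinguish the two cases below, even when all vertices of $X$ have the same degree.

- **Yes:** some labeling satisfies all edges incident to a set $X'\subseteq X$ with $|X'|\ge(1-\gamma)|X|$.
- **No:** every labeling satisfies at most a $\gamma$ fraction of the edges.

We also use low-degree influences $\mathrm{Inf}_i^{\le\kappa}$ on product spaces. For a $\{0,1\}$-valued function, they sum over $i$ to at most $\kappa$. The next fact is due to Mossel [16, Lemma 2.9, Theorem 6.3 and Lemma 6.6]; see also [14, Theorem 2.1 and Lemma 3.2].

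**Fact.** *Let $\nu$ be a distribution on a finite set $\Sigma_1\times\Sigma_2$ whose support is a connected bipartite graph on $\Sigma_1$ and $\Sigma_2$, and let $\beta>0$. There are $\tau>0$ and $\kappa$, depending only on $\nu$ and $\beta$, such that the following holds for every $M$. If $f:\Sigma_1^M\to\{0,1\}$ and $g:\Sigma_2^M\to\{0,1\}$ have means at least $\beta$ and $\mathbb E_{\nu^{\otimes M}}[fg]=0$, then some coordinate $i$ has both $\mathrm{Inf}_i^{\le\kappa}(f)>\tau$ and $\mathrm{Inf}_i^{\le\kappa}(g)>\tau$.*

**Lemma 5.2.** *Let $I$ be a fixed weighted instance with minimum loss $S$ and a rational LP solution of cost $C$, where $0<C<S$. Under the UGC, it is NP-hard to approximate Minimum Loss Pricing within any factor below $S/C$. This holds on unweighted instances with the same $k$ that use only pairs of tolerances occurring in $I$.*

*Proof.* Let $(V,E)$ be the graph of $I$, let $K=k\sum_vw_v$, and fix a small rational $\varepsilon>0$.

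Perturb each edge distribution by changing each endpoint's option to $\bot$ independently with probability $\varepsilon$, and perturb the node distributions accordingly. This gives an LP solution $x$ of cost at most $C+\varepsilon K$. Every $x_{uv}$ now has connected support, since each option of either endpoint occurs together with $\bot$ at the other.

Given a unique game, create a node $(a,v,z)$ for all $a\in X$, $v\in V$ and $z\in\operatorname{supp}(x_v)^M$. It has value $\operatorname{val}(v)$ and weight $w_v\,x_v^{\otimes M}(z)/|X|$. For $uv\in E$, join $(a,u,z)$ to $(a',v,z')$, with the tolerances of $uv$, if $a$ and $a'$ (possibly equal) have a common neighbor $b$ such that
$$\big(z_{\pi_{ab}(i)},\,z'_{\pi_{a'b}(i)}\big)\in\operatorname{supp}(x_{uv})\qquad\text{for all }i\in[M].$$
The instance has polynomial size, also after the weights are removed.

In the Yes case, give $(a,v,z)$ the option $z_{\Lambda(a)}$ if $a\in X'$, and $\bot$ otherwise. Taking $i=\Lambda(b)$ above shows that this is feasible. Its loss is at most $C+(\varepsilon+\gamma)K$.

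In the No case, consider any feasible vector. Call an option *popular* for $(a,v)$ if the strings $z$ receiving it have measure at least $\beta=\varepsilon/(k+1)$. The unpopular options have total measure at most $\varepsilon$. Let $q_{a,v}$ be a popular option of least loss, and let $f_{a,v}$ be the indicator of the strings receiving it.

Draw $b\in Y$ with probability proportional to its degree. Independently for each $v\in V$, draw a uniform neighbor $a_v$ of $b$. Each $a_v$ is then uniform in $X$. So the loss of our vector is at least $1-\varepsilon$ times the expected loss of $\mathbf q=(q_{a_v,v})_{v\in V}$ in $I$. If $\mathbf q$ is feasible with probability at least $1-\varepsilon$, the loss is at least $(1-\varepsilon)^2S$.

Suppose it is not. Then some edge $uv$ is violated with probability greater than $\varepsilon/|E|$. When this happens, no edge joins the sets indicated by $f_{a_u,u}$ and $f_{a_v,v}$. Apply the Fact after permuting coordinates, with $\tau$ and $\kappa$ that work for all edges of $I$. It gives an $i$ such that $\pi_{a_ub}(i)$ has low-degree influence above $\tau$ on $f_{a_u,u}$, and $\pi_{a_vb}(i)$ has low-degree influence above $\tau$ on $f_{a_v,v}$.

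For each $a\in X$, list the coordinates with low-degree influence above $\tau$ on some $f_{a,v}$. Each list has at most $J=|V|\kappa/\tau$ entries. Label $a$ by a random entry of its list. Label $b$ by choosing a random neighbor $a'$ and applying $\pi_{a'b}^{-1}$ to a fresh random entry of the list of $a'$. Empty lists are handled arbitrarily.

In expectation, this satisfies at least an $\varepsilon/(|E|J^2)$ fraction of the edges of the game. That number does not depend on $\gamma$ or $M$, so for small $\gamma$ we reach a contradiction.

It is therefore NP-hard to distinguish loss at most $C+(\varepsilon+\gamma)K$ from loss at least $(1-\varepsilon)^2S$. Taking $\varepsilon$ and $\gamma$ small proves the lemma. ∎

### 5.2 Hardness for Arbitrary Tolerances

All tolerances from now on are symmetric. Fix an integer $r\ge1$. A *ladder* on an interval of integers within $\{r+1,\dots,k\}$ has a node $u_i$ of value $i$ and weight 1 for each $i$ in the interval. For all $i<j$, it has an edge $u_iu_j$ of tolerance $j-i-1$. In a feasible vector, the discounts of its priced nodes strictly increase with their values.

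The LP can evade this restriction. Let $\xi$ be uniform in $\{0,\dots,r\}$, and give a ladder node the discount $\xi$ if $\xi<r$, and $\bot$ if $\xi=r$. On an edge $u_iu_j$ with $i<j$, use $\xi$ for $u_i$ and $(\xi+1)\bmod(r+1)$ for $u_j$. If both nodes are priced, their prices differ by exactly $j-i-1$. We call this the *cyclic solution*. Its cost per node is at most
$$\frac{k}{r+1}+\frac r2. \tag{3}$$

**Lemma 5.3.** *For large $k$, there is an instance with integrality gap at least $\sqrt{k/2}-O(k^{1/4})$.*

*Proof.* Let $r=\lfloor\sqrt{2k}\rfloor$ and $N=\lceil k^{3/4}\rceil$. Take a ladder on $\{k-N+1,\dots,k\}$. Add an anchor node of value $k$ and weight $k^2$, joined to each $u_i$ with tolerance $k-i+r-1$.

Price $k$ at the anchor is compatible with the cyclic solution. By (3), the LP cost is at most $N\sqrt{2k}$.

A feasible vector that does not charge the anchor $k$ loses at least $k^2$. Otherwise, all discounts on the ladder lie in $\{0,\dots,r-1\}$. They are distinct, so at least $N-r$ nodes receive $\bot$. In both cases the loss is at least $(N-r)(k-N)$. The gap is at least
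$$\sqrt{k/2}\,\Big(1-\frac rN\Big)\Big(1-\frac Nk\Big)=\sqrt{k/2}-O(k^{1/4}).\qquad∎$$

### 5.3 Hardness for Tolerances at Most $A$

A long ladder needs large tolerances. We replace it by short ladders attached to a path of heavy nodes.

**Lemma 5.4.** *For integers $k\ge16$ and $1\le A\le\sqrt k$, there is an instance with tolerances at most $A$ and integrality gap at least $(Ak)^{1/3}/30$.*

*Proof.* Let $m=\lfloor(k/A^2)^{1/3}\rfloor\ge1$ and $r=mA$. Then
$$\tfrac12(Ak)^{1/3}\le r\le(Ak)^{1/3}\le\sqrt k\le k/4.$$

Take a path $b_0,\dots,b_{3m}$ whose edges have tolerance $A$, with $\operatorname{val}(b_j)=\min\{k,\,k-2r+jA\}$. The node $b_{3m}$ has weight $k^2$, and the other path nodes have weight $r$.

For each $j\in[2m]$, add a separate ladder on the $A+1$ values from $\operatorname{val}(b_{j-1})$ to $\operatorname{val}(b_j)$. Join each of its nodes $u$ to each $b\in\{b_{j-1},b_j\}$ with tolerance $|\operatorname{val}(u)-\operatorname{val}(b)|$. All tolerances are at most $A$, and all values are at least $k/2$.

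For the LP, use the cyclic solution on the ladders, and give $b_j$ the discount $\min\{\xi,(3m-j)A\}$. This equals $\xi$ for $j\le2m$ and zero for $j=3m$. On every edge incident to the path, use the same $\xi$ at both endpoints; the resulting pairs are compatible.

The path costs at most $3m\cdot r\cdot r/2\le3k/2$. There are at most $4r$ ladder nodes, and by (3) they cost at most $4k+2r^2\le6k$. So the LP cost is at most $15k/2$.

We claim that every feasible vector loses at least $rk/2$. This is clear if a path node receives $\bot$, or if $b_{3m}$ is discounted. Otherwise, let $d_j\ge0$ be the discount of $b_j$. The last $m$ edges of the path give $d_{2m}\le r$.

Suppose the $j$-th ladder has $e_j$ discontinuities. The discounts of its $A+1-e_j$ priced nodes are distinct and lie in $[d_{j-1},d_j]$. The path edge also gives $d_{j-1}\le d_j$, which covers the case where no node of the ladder is priced. Hence
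$$d_j-d_{j-1}\ge A-e_j .$$
Summing over $j\in[2m]$ gives $r\ge2r-\sum_je_j$. There are thus at least $r$ discontinuities, which proves the claim. The gap is at least $r/15$. ∎

### 5.4 Hardness for Zero Tolerances

A *partial labeling* assigns integer labels to some of the $d$-element subsets of $[N]$. Call it *valid* if the label of each labeled set $T$ lies in $[\min T,\max T]$, and any two labeled sets sharing $d-1$ elements have the same label.

**Lemma 5.5.** *For every $d\ge2$, there are an $N$ with $\log^*N=O(d)$ and a rational distribution $\lambda$ on the $d$-subsets of $[N]$, such that every valid partial labeling labels at most half of the $\lambda$-mass.*

*Proof.* By the minimax theorem, it suffices to take a random valid labeling and find a set that is labeled with probability at most $1/2$.

For $Z=\{z_0<\dots<z_d\}$ and $1\le i<d$, put
$$q_i(Z)=\Pr[\,Z\setminus\{z_i\}\text{ is labeled, with a label less than }z_i\,].$$
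Color $Z$ by the vector $(\lfloor4d\,q_i(Z)\rfloor)_i$. There are at most $(4d+1)^d$ colors.

The Erdős–Rado bound [9] gives a set $H$ of size $8d^2$ whose $(d+1)$-subsets all have the same color. It suffices that $N$ be a tower of height $d+1$ whose top entry is polynomial in $|H|$ and the number of colors. Thus $\log^*N=O(d)$.

Divide $H$ into $d$ consecutive groups of size $8d$. Form $T=\{t_1<\dots<t_d\}$ by choosing one element uniformly and independently from each group. For $t\in H$, let $\operatorname{pred}(t)$ and $\operatorname{succ}(t)$ be its neighbors in $H$, using $-\infty$ and $+\infty$ at the ends. Say that $y$ is *near* $t$ if $\operatorname{pred}(t)\le y<\operatorname{succ}(t)$. Every integer is near at most two elements of $H$.

Fix the labeling and all elements of $T$ except $t_i$. By validity, all choices of $t_i$ for which $T$ is labeled give the same label. So $T$ has a label near $t_i$ with probability at most $2/(8d)$. Summing over $i$ gives at most $1/4$.

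If $T$ has a label $y$ that is near none of its elements, then for some $i<d$,
$$t_i<\operatorname{succ}(t_i)\le y<\operatorname{pred}(t_{i+1})<t_{i+1}.$$
For fixed $T$ and $i$, this event is either impossible or has probability
$$q_i\big(T\cup\{\operatorname{pred}(t_{i+1})\}\big)-q_i\big(T\cup\{\operatorname{succ}(t_i)\}\big)<\frac1{4d}.$$
Summing over $i$ gives at most another $1/4$. Hence some $T$ is labeled with probability at most $1/2$. ∎

**Lemma 5.6.** *For large $k$, there is an instance with zero tolerances and integrality gap $\Omega(\log^*k)$.*

*Proof.* Take $d$, $N$ and $\lambda$ from Lemma 5.5, and let $Q=d+1$. We can choose $d=\Omega(\log^*k)$ so that $Q^{N+1}\le k$.

For each $T$ in the support of $\lambda$, write $a=\min T$ and $b=\max T$. Create adjacent nodes $u_T$ and $u'_T$, both of value $k-Q^a\ge k/2$. Their weights are $\lambda(T)$ and $\lambda(T)k/Q^{b+1}\ge\lambda(T)$, respectively. Also join $u_T$ to $u_{T'}$ whenever $|T\cap T'|=d-1$.

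In the LP, let $u'_T$ be uniform on the prices $\{k-Q^t:t\in T\}$. Let $u_T$ be uniform on these prices and $\bot$. On the edge between them, $u_T$ copies $u'_T$ with probability $d/Q$, and takes $\bot$ otherwise. On an edge $u_Tu_{T'}$, draw $t$ uniformly from $T\cup T'$. Each endpoint takes $k-Q^t$ if its set contains $t$, and $\bot$ otherwise.

The two nodes of $T$ together cost at most
$$\lambda(T)\Big(\frac kQ+Q^b+\frac{k}{Q^{b+1}}\,Q^b\Big)\le\frac{3k}{Q}\,\lambda(T).$$
So the LP cost is at most $3k/Q$.

Now take a feasible vector. If both nodes of $T$ are priced, and their common price $p$ exceeds $k-Q^{b+1}$, label $T$ by $\lfloor\log_Q(k-p)\rfloor\in[a,b]$. This is a valid partial labeling.

Every unlabeled $T$ in the support causes a loss of at least $\lambda(T)k/2$. Indeed, either one of its nodes receives $\bot$, or $u'_T$ has a discount of at least $Q^{b+1}-Q^a\ge Q^{b+1}/2$. By Lemma 5.5, the total loss is at least $k/4$. The gap is at least $Q/12$. ∎

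## Concluding remarks

Under the UGC, we determined the best approximation ratio for the loss up to a factor $1+o(1)$ for arbitrary tolerances, and up to a constant factor for every positive bound on the tolerances. For zero tolerances we did not close the gap between $\log^*k$ and $(\log^*k)^2$. Our gap instances for positive tolerances use several different tolerances, so it would also be interesting to settle the case where all edges have the same positive tolerance.
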